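\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{alg}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\hat{\mathbb{E}}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}
\title{Structured Prediction and Regression without Labels\\ in Tilted Polynomial Energy Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A classifier whose margins are normal within each class can be trained from unlabeled data and a known, nonuniform label marginal $p(Y)$. We study the same problem for structured prediction and regression, assuming that the densities $p(X|Y=y)$ are full rank linear exponential tilts of $e^P$ for one unknown polynomial $P$ of fixed degree. No independence among features or labels is assumed, and the classes may overlap. For bounded labels we prove that the joint distribution is identified exactly when $p(Y)$ has no affine symmetry. Our main result concerns strings of tags, which form exponentially many classes. It assumes polynomial bounds on parameters, conditioning and moments, and that $p(Y)$ is quantitatively positive with quantitatively asymmetric pair frequencies. Polynomially many unlabeled examples then suffice to train a chain conditional random field of bounded norm to near optimal risk. The computation is equivalent, under randomized polynomial time reductions, to finding an isomorphism between two rigid colored graphs. It takes polynomial time for stationary irreversible bigram models with distinct tag frequencies.
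\end{abstract}

\section{Introduction}
A structured predictor scores each candidate output $y$ for an input $x\in\R^d$ by a linear function $f_\theta(x,y)=\langle\theta,\Phi(x,y)\rangle$. The weights are chosen to minimize a risk
\begin{align}\label{eq:risk}
R(\theta)=\E\,L_\theta(Y,X).
\end{align}
For a conditional random field (CRF) \cite{crf} the loss is
\begin{align}\label{eq:crf}
L_\theta(y,x)=\log\sum_{y'}e^{f_\theta(x,y')}-f_\theta(x,y).
\end{align}
Estimating \eqref{eq:risk} ordinarily takes labeled pairs. We ask what can be done with only an iid unlabeled sample $X^{(1)},\dots,X^{(n)}$ and the marginal $p(Y)$. In handwriting recognition, for example, this means learning to read from images and a language model.

Balasubramanian, Donmez and Lebanon \cite{bdl} treated classification. They assume that the margin is normal within each class, fit a Gaussian mixture to it, and name the components by their known and distinct probabilities. They close by asking what labels contribute to training, and whether their framework reaches regression and structured prediction. Their estimator does not carry over directly. A string of $\ell$ tags from an alphabet of size $K$ gives $K^\ell$ mixture components, almost none of which occur in a sample of polynomial size. A real response gives a continuum of components.

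We answer these questions in the following model. Encode the label injectively as a vector $Z\in\R^T$, either the response itself or a list of indicators, and assume
\begin{align}\label{eq:model}
p(x|z)=\exp\big(P(x)+x^\top\Theta z-\Lambda(z)\big).
\end{align}
Here $P$ is an unknown polynomial of degree at most $D$ with $P(0)=0$, $\Theta$ is an unknown $d\times T$ matrix of rank $T$, and $\Lambda$ normalizes. The log odds between any two labels are then linear in $x$. The case $D=2$ is that of Gaussian classes with a common unknown covariance. For larger $D$ the classes may be skewed and multimodal, with all features interacting, and even evaluating the likelihood of a single class can be NP-hard \cite{pabbaraju}. We prove four results under \eqref{eq:model}.

\begin{enumerate}
\item \emph{Bounded labels, including regression.} If $Z$ is bounded with nonsingular covariance, the joint law is identified if and only if the law of $Z$ has no affine symmetry (Proposition~\ref{prop:id}). Under additional tail and compactness conditions, risks are then estimated at rate $n^{-1/2}$ (Proposition~\ref{prop:mle}). This part is asymptotic and makes no claim about computation.
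\item \emph{Arbitrary discrete structures.} Let $Z\in\{0,1\}^T$, fix $D$, and assume polynomial bounds on the parameters, condition numbers and moments. One convex program recovers the low order joint moments of $(X,Z)$, up to an affine map of $Z$, in polynomial time (Proposition~\ref{prop:affine}). A spectral condition on $p(Y)$ determines that map (Proposition~\ref{prop:spectral}).
\item \emph{Tagging, the main result.} Suppose also that $Y$ is a string, that changing one tag changes $p(y)$ by at most a polynomial factor, and that every nontrivial relabeling changes some pair frequency by an inverse polynomial amount. Then $(P,\Theta)$ is estimated, and a chain CRF of bounded norm is trained, with error $\mathrm{poly}\cdot n^{-1/2}$. The algorithm takes polynomial time apart from one instance of rigid graph isomorphism (Propositions~\ref{prop:main} and~\ref{prop:crf}). That instance is easy for suitable bigram models (Proposition~\ref{prop:bigram}).
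\item \emph{A converse.} Any polynomial time algorithm for this training problem solves rigid graph isomorphism in randomized polynomial time (Proposition~\ref{prop:hard}).
\end{enumerate}

For this class of tagging problems, then, the benefit of labels is known up to polynomial factors: they spare the learner one graph isomorphism problem.

The algorithm never separates the mixture components. The vertices of a cube lie on a sphere, and as a result all the components satisfy one second order differential equation with polynomial coefficients. That equation imposes linear constraints on the moments of $X$. We prove that moments of an order independent of $d$ and $T$ determine the part of the equation that we need.

\section{Unsupervised Risk Estimation}\label{sec:general}
In this section $Z$ is bounded, its covariance is nonsingular, and its law $\nu$ is known. Write $\omega=(P,\Theta)$ and $p_\omega(x)=\int p_\omega(x|z)\,\nu(dz)$. Following \cite{bdl}, we maximize the unlabeled likelihood over a parameter set $\Omega_0$ and substitute the result into the risk:
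\begin{equation}\label{eq:plugin}
\boxed{\quad\hat\omega_n=\argmax_{\omega\in\Omega_0}\sum_{i=1}^n\log p_\omega(X^{(i)}),\qquad
\hat R_n(\theta)=\iint L_\theta(z,x)\,p_{\hat\omega_n}(x|z)\,dx\,\nu(dz).\quad}
\end{equation}

\subsection{Identifiability}
\begin{defn}
A \emph{symmetry} of $\nu$ is an invertible affine map of $\R^T$ that preserves $\nu$. We call $\nu$ \emph{rigid} if the identity is its only symmetry.
\end{defn}
For a binary label, rigidity is the condition $p(Y=1)\ne p(Y=-1)$ of \cite{bdl}. For a real response it says that $p(Y)$ is not symmetric about its mean.

\begin{prop}\label{prop:id}
Two models \eqref{eq:model} with label law $\nu$ and parameters $\omega,\omega'$ give the same law of $X$ if and only if $p_{\omega'}(x|z)=p_\omega(x|g(z))$ for a symmetry $g$ of $\nu$. In particular, the law of $X$ determines $\omega$ and the joint law if $\nu$ is rigid, and determines neither otherwise.
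\end{prop}
\begin{proof}
Restricting the integral that defines $\Lambda$ to the unit ball shows that $\Lambda$ is bounded below on the support of $\nu$. Thus $w=e^{-\Lambda}\nu$ is a finite, compactly supported measure equivalent to $\nu$, and
\[
\log p_\omega(x)=P(x)+\log\int e^{x^\top\Theta z}\,w(dz).
\]
The last term is $O(1+|x|)$ in absolute value. If $p_\omega=p_{\omega'}$, the polynomial $P'-P$ therefore has linear growth, so it equals $a^\top x$ for some $a$. By uniqueness of Laplace transforms, the image of $w$ under $z\mapsto\Theta z$ equals the image of $w'$ under $z\mapsto a+\Theta'z$. Both maps are injective, and the range of each is the affine hull of the support of this common image. Hence $\Theta g(z)=a+\Theta'z$ defines an invertible affine map $g$ that carries $w'$ to $w$. We have $P'(x)+x^\top\Theta'z=P(x)+x^\top\Theta g(z)$, so $\Lambda'=\Lambda\circ g$. It follows that $g$ carries $\nu=e^{\Lambda'}w'$ to $e^\Lambda w=\nu$.

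Conversely, let $g(z)=g_0+g_1z$ be a symmetry. The parameter $(P+x^\top\Theta g_0,\Theta g_1)$ describes the pair $(X,g^{-1}(Z))$. If $g$ is not the identity it moves a set of positive measure. The joint law then changes, because $z\mapsto p_\omega(\cdot|z)$ is injective.
\end{proof}

\subsection{Unsupervised Consistency and Asymptotic Variance}
Identifiability alone gives no rate. The next result shows that, because $\nu$ is known, the Fisher information is nonsingular even for a continuous response.

\begin{prop}\label{prop:mle}
Let $\nu$ be rigid and $D\ge2$ even. Let $\Omega_0$ be a compact set of parameters for which $\Theta$ has rank $T$ and the degree $D$ part of $P$ is negative away from the origin. Assume that the true $\omega$ is interior to $\Omega_0$. Then $\hat\omega_n\to\omega$ almost surely, the Fisher information $I(\omega)$ of $p_\omega(x)$ is nonsingular, and $\sqrt n(\hat\omega_n-\omega)$ converges in law to $\mathcal N(0,I(\omega)^{-1})$. If $|L_\theta(z,x)|\le ce^{c|x|}$ for a constant $c$ and all $\theta$ under consideration, then
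\[
\sup_\theta|\hat R_n(\theta)-R(\theta)|=O_p(n^{-1/2}),
\]
and a minimizer of $\hat R_n$ has excess risk $O_p(n^{-1/2})$.
\end{prop}
\begin{proof}
Uniformly over $\Omega_0$ and bounded $z$ we have $P(x)+x^\top\Theta z\le c_1-c_2|x|^D$ with $c_2>0$. Hence $\Lambda$ is smooth in $(\omega,z)$. The function $\log p_\omega(x)$ and its first three $\omega$-derivatives are bounded by a polynomial in $|x|$, and the corresponding derivatives of $p_\omega(x|z)$ are bounded by a polynomial times $e^{-c_2|x|^D}$. With Proposition~\ref{prop:id}, these bounds give consistency by Wald's theorem. They give asymptotic normality by Cram\'er's theorem once $I(\omega)$ is nonsingular \cite[Chapters 17--18]{ferguson}. They also give
\[
\iint e^{c|x|}\,|p_{\hat\omega_n}(x|z)-p_\omega(x|z)|\,dx\,\nu(dz)=O(|\hat\omega_n-\omega|),
\]
which implies the statements about risk.

It remains to show that a direction $(\dot P,\dot\Theta)$ with zero score is zero. Let $h(t)$ be the mean of the probability measure proportional to $e^{t^\top z-\Lambda(z)}\nu(dz)$, and put $\dot\Lambda(z)=\E[\dot P(X)+X^\top\dot\Theta z\,|\,Z=z]$. By continuity, a zero score means that for every $x$,
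\begin{align}\label{eq:score}
\dot P(x)+x^\top\dot\Theta\,h(\Theta^\top x)=\E[\dot\Lambda(Z)\,|\,X=x].
\end{align}
Both $h$ and the right side are bounded, so $\dot P(x)=a^\top x$ for some $a$. Moving $x$ to infinity along $u\in\ker\Theta^\top$ gives $u^\top(a+\dot\Theta h(t))=0$ for all $t$. The Jacobian of $h$ is a nonsingular covariance matrix, so the range of $h$ has an interior point. Therefore $u^\top a=0$ and $u^\top\dot\Theta=0$. In other words, $a+\dot\Theta z=\Theta v(z)$ for an affine vector field $v$ on $\R^T$.

Now $\dot\Lambda=v^\top\nabla\Lambda$, and \eqref{eq:score} becomes
\begin{align}\label{eq:div}
\int v^\top\nabla f\,d\nu=0
\end{align}
for every function $f(z)=e^{t^\top z-\Lambda(z)}$. Differentiating at $t=0$ extends \eqref{eq:div} to polynomials times $e^{-\Lambda}$. These are dense in the $C^1$ norm on any ball, so \eqref{eq:div} holds for all $C^1$ functions. Let $g_\tau$ be the flow of $v$, which consists of invertible affine maps. Applying \eqref{eq:div} to $f\circ g_\tau$ shows that $\int f\circ g_\tau\,d\nu$ is constant in $\tau$. So each $g_\tau$ is a symmetry. Rigidity forces $v=0$, whence $\dot P=0$ and $\dot\Theta=0$.
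\end{proof}

Boundedness cannot simply be dropped. Let $X_1,X_2$ be iid with a density $e^{P_0}$, where $P_0$ is quartic and the third cumulant is nonzero. Let $Z=\sigma(X_j+\varepsilon)$ with an independent standard normal $\varepsilon$. Both $j=1$ and $j=2$ give models of the form \eqref{eq:model}, with the same rigid $\nu$ and the same law of $X$.

The same example limits what can be said in finite samples. Conditioning on $|Z|\le1$ makes the label bounded, preserves $p(x|z)$, and changes the law of $X$ by $e^{-\Omega(1/\sigma^2)}$ in total variation. Telling the two models apart then takes exponentially many examples, although all parameters are polynomial in $1/\sigma$. We show next that discrete labels behave much better.

\section{Polynomial Time Estimation for Discrete Labels}\label{sec:discrete}
Fix $D\ge2$. Let $B\ge2$ be a known bound and $\delta\in(0,1/2)$ a failure probability. The norm $\|\cdot\|$ of a polynomial or matrix is the Euclidean norm of its coefficients. We replace the conditions of Section~\ref{sec:general} by the following.
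\begin{enumerate}
\item[(A1)] Model \eqref{eq:model} holds, $\|P\|\le B$, the $T$ singular values of $\Theta$ lie in $[1/B,B]$, and $\E|X|^N\le B^N$ for $N=20D^3$.
\item[(A2)] $Z\in\{0,1\}^T$ and $\Cov(Z)\succeq I/B$.
\end{enumerate}
Put $\Gamma=dB/\delta$ and note that $T\le d$. We write $a\lesssim b$ if $a\le\Gamma^Cb$ with $C$ depending only on $D$. An estimate is \emph{accurate} if its error is $\lesssim n^{-1/2}$. From here on we assume $n\ge\Gamma^{C_0}$ for a sufficiently large $C_0=C_0(D)$. Polynomial time means polynomial in $\Gamma$ and $n$, with an exponent depending on $D$. All steps below tolerate inverse polynomial rounding errors.

Draw a $d\times T$ matrix $O$ with independent standard normal entries and columns $o_1,\dots,o_T$. Define
\[
A=O^\top\Theta,\qquad W=O^\top\nabla P(0)+AZ,\qquad G(x)=O^\top\big(\nabla P(x)-\nabla P(0)\big).
\]
Then $O^\top\nabla_x\log p(x|Z)=G(x)+W$. The hidden vector $W$ is an invertible affine image of the label. We write $Z=\rho(W)$ and call the affine map $\rho$ the \emph{decoder}.

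Our first goal is to estimate $G$. Let $\xi=(M,b,c)$ consist of a symmetric $T\times T$ matrix, a vector of $T$ polynomials of degree at most $D-1$, and a polynomial of degree at most $2D-2$. With $\Eh$ denoting the average over the unlabeled sample, the estimator is
\begin{equation}\label{eq:program}
\boxed{\quad\begin{aligned}
\mathcal L_\xi\phi&=\sum_{j,k}M_{jk}\,\partial_{o_j}\partial_{o_k}\phi+\sum_j\partial_{o_j}(b_j\phi)+c\,\phi,\\
\hat\xi&=\argmin_{\xi:\,M\succeq I}\ \sum_{|\alpha|\le8D^3}\big(\Eh[\mathcal L_\xi x^\alpha]\big)^2+\frac{\|\xi\|^2}{n},\\
\hat G(x)&=\tfrac12\hat M^{-1}\big(\hat b(x)-\hat b(0)\big).
\end{aligned}\quad}
\end{equation}
Three points are worth noting.
\begin{enumerate}
\item The program is convex and has polynomial size. A feasible point within $1/n$ of the optimal value suffices.
\item It uses neither $p(Y)$ nor any normalizing constant.
\item Its size does not depend on the number of values that $Z$ takes, which may be $2^T$.
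\end{enumerate}

With probability at least $1-\delta/2$,
\begin{align}\label{eq:event}
\|O\|+\|A^{-1}\|\lesssim1,\qquad |\Eh\phi-\E\phi|\lesssim n^{-1/2}\|\phi\|\quad\text{for all polynomials with }\deg\phi\le N/2.
\end{align}
The second bound is Chebyshev's inequality for each monomial. For the first, write $A$ as a square standard normal matrix times a matrix with the singular values of $\Theta$. Each column of the inverse of the normal matrix has length distributed as $1/|\mathcal N(0,1)|$, and $\|O\|$ is bounded by Markov's inequality. We work on the event \eqref{eq:event}.

We also use a standard perturbation bound. Suppose that $C$ is diagonalized by a matrix of condition number $\kappa$, and that its eigenvalue $\lambda$ is at distance at least $\Delta$ from its other distinct eigenvalues. Let $\epsilon=\|\hat C-C\|_{\rm op}\le\Delta/(4\kappa)$. Then every eigenvalue of $\hat C$ is within $\kappa\epsilon$ of one of $C$. The spectral projectors of $C$ and $\hat C$ for the disc of radius $\Delta/2$ about $\lambda$ have equal rank and differ by at most $4\kappa^2\epsilon/\Delta$ in operator norm, as one sees by integrating the resolvent identity around the disc. Thus an accurate matrix has accurate spectral projectors when $\kappa\lesssim1$ and $\Delta\gtrsim1$.

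\subsection{Test Polynomials}
The main difficulty is that a function $H(X,Z)$ might be uncorrelated with all low degree polynomials in $X$ through cancellation among exponentially many classes. The next result rules this out for the functions we will meet.

\begin{prop}\label{prop:test}
Assume (A1) and $Z\in\{0,1\}^T$, and let $s=2D-2$. For $|\alpha|\le s$ and $j\le T$ there are polynomials $\psi_\alpha,\psi_{\alpha,j}$ in $x$, of degree at most $8D^3$ and norm $\lesssim1$, with the following property. For every function $H(x,z)=\sum_{|\alpha|\le s}H_\alpha(z)x^\alpha$,
\[
\E[H(X,Z)\psi_\alpha(X)]=\E H_\alpha(Z),\qquad \E[H(X,Z)\psi_{\alpha,j}(X)]=\E[Z_jH_\alpha(Z)].
\]
\end{prop}
\begin{proof}
For $u\in\R^d$ let $\mathcal A_u\phi=-\partial_u\phi-\phi\,\partial_uP$. A locally Lipschitz integrable function with an integrable directional derivative has a derivative that integrates to zero. Applied to $h\phi\,p(\cdot|z)$, this gives
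\begin{align}\label{eq:stein}
\E[h\,\mathcal A_u\phi\,|\,Z]=\E[\phi\,(\partial_u+u^\top\Theta Z)h\,|\,Z].
\end{align}
All integrands below are polynomials of degree at most $N$, so (A1) supplies the integrability. In the rest of the proof $h$ is any polynomial of degree at most $s$.

Let $u_j$ be the $j$th column of $\Theta(\Theta^\top\Theta)^{-1}$, so that $u_j^\top\Theta Z=Z_j$ and $|u_j|\le B$. Let $\chi$ be the polynomial of degree $2s+1$ with $\chi(0)=0$, $\chi(1)=1$ and $\chi'(r)$ proportional to $r^s(1-r)^s$. Its derivatives of orders $1,\dots,s$ vanish at $0$ and $1$, while $\partial_{u_j}^{s+1}h=0$. Taylor expansion of $\chi$ therefore gives $\chi(Z_j+\partial_{u_j})h=Z_jh$. Define
\[
\mathcal Z_j=\chi(\mathcal A_{u_j}),\qquad \mathcal D_i=\mathcal A_i-\sum_j\Theta_{ij}\mathcal Z_j,
\]
where $\mathcal A_i$ is the operator for the $i$th coordinate direction. Iterating \eqref{eq:stein} yields
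\begin{align}\label{eq:ZD}
\E[h\,\mathcal Z_j\phi\,|\,Z]=Z_j\,\E[h\phi\,|\,Z],\qquad \E[h\,\mathcal D_i\phi\,|\,Z]=\E[\phi\,\partial_ih\,|\,Z].
\end{align}
Neither operator depends on the value of $Z$.

Expanding $\partial^\alpha h$ about $x$ and evaluating at the origin shows that the coefficient of $x^\alpha$ in $h$ is
\[
h_\alpha=\sum_{|\beta|\le s-|\alpha|}\frac{(-x)^\beta}{\alpha!\,\beta!}\,\partial^{\alpha+\beta}h(x)\qquad\text{for every }x.
\]
Accordingly, set
\[
\psi_\alpha=\sum_{|\beta|\le s-|\alpha|}\frac{\mathcal D^{\alpha+\beta}[(-x)^\beta]}{\alpha!\,\beta!},\qquad\psi_{\alpha,j}=\mathcal Z_j\psi_\alpha.
\]
By \eqref{eq:ZD}, $\E[h\psi_\alpha|Z]=h_\alpha$ and $\E[h\psi_{\alpha,j}|Z]=Z_jh_\alpha$. Take $h=H(\cdot,Z)$ and average over $Z$.

Each $\mathcal Z_j$ or $\mathcal D_i$ raises the degree by at most $(2s+1)(D-1)$ and multiplies the norm by a factor $\lesssim1$. At most $s+1$ of them are composed. The resulting degree is at most $s+(s+1)(2s+1)(D-1)\le8D^3$.
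\end{proof}

These polynomials depend on the unknown parameters. They appear only in the analysis, since \eqref{eq:program} tests every monomial of the relevant degree.

\subsection{Labeled Moments up to an Affine Map}
Define $\mathcal W_j\phi=-\partial_{o_j}\phi-G_j\phi$, and define $\hat{\mathcal W}_j$ in the same way from $\hat G_j$. For a polynomial $q$ on $\R^T$, let $q(\hat{\mathcal W})$ be the operator obtained by substitution, with the factors of each monomial in any fixed order.

\begin{prop}\label{prop:affine}
Assume (A1) and (A2). On the event \eqref{eq:event}, $\hat G$ is accurate. Moreover, for all polynomials $q$ and $\phi$ of degrees at most $4$ and $2D$ respectively,
\begin{align}\label{eq:moments}
\big|\Eh[q(\hat{\mathcal W})\phi]-\E[q(W)\phi(X)]\big|\lesssim n^{-1/2}\|q\|\,\|\phi\|.
\end{align}
\end{prop}
\begin{proof}
Integration by parts given $Z$ shows that $\E[\mathcal L_\xi\phi]=\E[\phi H_\xi]$, where
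\begin{align*}
H_\xi&=W^\top MW+\beta(x)^\top W+\gamma(x),\\
\beta&=2MG-b,\qquad \gamma=G^\top MG+\sum_{j,k}M_{jk}\partial_{o_j}G_k-b^\top G+c.
\end{align*}
This has degree at most $2D-2$ in $x$.

We first exhibit a good feasible point. Substituting $Z=\rho(W)$ into $\|A\|^2\sum_jZ_j(Z_j-1)=0$ gives an equation
\[
W^\top M_*W+\beta_*^\top W+\gamma_*=0,\qquad M_*=\|A\|^2A^{-\top}A^{-1}\succeq I.
\]
Take $M=M_*$, and choose $b$ and then $c$ so that $\beta(x)\equiv\beta_*$ and $\gamma(x)\equiv\gamma_*$. The resulting $\xi_*$ has $H_{\xi_*}=0$ and $\|\xi_*\|\lesssim1$. By \eqref{eq:event} its objective value is $\lesssim1/n$.

The objective value of $\hat\xi$ is therefore also $\lesssim1/n$. This gives $\|\hat\xi\|\lesssim1$ and, by \eqref{eq:event} again,
\[
|\E[\phi H_{\hat\xi}]|\lesssim n^{-1/2}\|\phi\|\qquad\text{whenever }\deg\phi\le8D^3.
\]
Let $\beta,\gamma$ now refer to $\hat\xi$. For $\alpha\ne0$ the coefficient of $x^\alpha$ in $H_{\hat\xi}$ is $H_\alpha=\beta_\alpha^\top W+\gamma_\alpha$, which is affine in $Z$. Taking for $\phi$ the polynomials of Proposition~\ref{prop:test}, we find that $\E H_\alpha$ and $\E[ZH_\alpha]$ have size $\lesssim n^{-1/2}$. So does
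\[
\E[ZH_\alpha]-\E Z\,\E H_\alpha=\Cov(Z)A^\top\beta_\alpha.
\]
By (A2) and \eqref{eq:event}, $|\beta_\alpha|\lesssim n^{-1/2}$. Since $G-\hat G=\frac12\hat M^{-1}(\beta-\beta(0))$ and $\hat M\succeq I$, the estimate $\hat G$ is accurate.

Finally, integration by parts gives
\begin{align}\label{eq:W}
\E[\mathcal W_j\phi\,|\,Z]=W_j\,\E[\phi\,|\,Z],
\end{align}
and hence $\E[q(\mathcal W)\phi]=\E[q(W)\phi]$. The polynomials $q(\hat{\mathcal W})\phi$ and $q(\mathcal W)\phi$ have degree at most $6D$ and differ in norm by $\lesssim n^{-1/2}\|q\|\|\phi\|$. With \eqref{eq:event} this proves \eqref{eq:moments}.
\end{proof}

Only the decoder remains unknown. Once it is found, the model can be fitted by ordinary score matching \cite{hyvarinen}.

\begin{prop}\label{prop:param}
In the setting of Proposition~\ref{prop:affine}, an accurate estimate of $\rho$ yields, in polynomial time, accurate estimates of $P$, of $\Theta$, and of $\E[Z^\beta X^\alpha]$ for $|\beta|\le4$ and $|\alpha|\le2D$.
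\end{prop}
\begin{proof}
For the moments, use \eqref{eq:moments} with $q=\hat\rho^{\,\beta}$. Next let $\Psi(x,z)$ list the monomials in $x$ of degree at most $D-1$ and the coordinates of $z$. Then $\partial_i\log p(x|z)=\zeta_i^\top\Psi$, where $\zeta_i$ lists the coefficients of $\partial_iP$ and the $i$th row of $\Theta$. Integration by parts gives
\[
\E[\Psi\Psi^\top]\,\zeta_i=-\E[\partial_i\Psi],
\]
and we have accurate estimates of both expectations.

To see that this system is well conditioned, let $H=\zeta^\top\Psi$ for an arbitrary $\zeta$. Proposition~\ref{prop:test} and the Cauchy--Schwarz inequality give $|\E H_\alpha|+|\E[ZH_\alpha]|\lesssim(\E H^2)^{1/2}$. For $\alpha\ne0$, $H_\alpha$ is a coordinate of $\zeta$ or zero. The remaining coordinates are the coefficients of the affine function $H_0(Z)$, and (A2) bounds them in terms of $\E H_0$ and $\E[ZH_0]$. Thus $|\zeta|^2\lesssim\E H^2$. Solving the estimated system gives $\Theta$ and $\nabla P$ accurately, and $P(x)=\int_0^1x^\top\nabla P(rx)\,dr$.
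\end{proof}

\subsection{General Label Sets}
For an arbitrary label set in $\{0,1\}^T$, such as a set of trees or matchings, the decoder can be found under a condition that involves $p(Y)$ alone. Let $\bar Z=\Cov(Z)^{-1/2}(Z-\E Z)$, and put $S_Z=\E[|\bar Z|^2\bar Z\bar Z^\top]$ and $s_Z=\E[|\bar Z|^2\bar Z]$.

\begin{prop}\label{prop:spectral}
Assume (A1) and (A2), and that the moments of $Z$ up to order four are known. Suppose that the $T$ eigenvalues of $S_Z$ are at least $1/B$ apart and that $|v^\top s_Z|\ge1/B$ for each unit eigenvector $v$. Then with probability at least $1-\delta$, accurate estimates of $\rho$, $P$ and $\Theta$ are computed in polynomial time.
\end{prop}
\begin{proof}
Define $\bar W,S_W,s_W$ in the same way from $W$. Proposition~\ref{prop:affine} estimates $\E W$, $\Cov(W)$, $S_W$ and $s_W$ accurately. We have $\bar W=U\bar Z$ for an orthogonal $U$, so $S_W=US_ZU^\top$ and $s_W=Us_Z$. Sort the unit eigenvectors of each matrix by eigenvalue, and orient them to have positive inner product with $s_Z$ or $s_W$. Then $U$ maps the first list to the second. By the perturbation bound this gives $U$, and hence $\rho$, accurately. Apply Proposition~\ref{prop:param}.
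\end{proof}

\subsection{Tagging}
From now on $Y\in[K]^\ell$ with $K\ge2$. The vector $Z$ lists the indicators $\one\{Y_t=a\}$ for $a<K$, so $T=\ell(K-1)$, and its coordinates form $\ell$ blocks. Here we can dispense with the spectral condition. We assume the usual positivity condition for random fields.
\begin{enumerate}
\item[(A3)] $p(y)\le B\,p(y')$ whenever $y$ and $y'$ differ in one position.
\end{enumerate}
Given all other tags, each value of one tag then has probability at least $1/(KB)$, and each value of a pair of tags has probability at least $1/(KB)^2$. The first bound gives $\operatorname{Var}(v^\top Z)\ge v_j^2/(2KB)$ for every $j$. So (A2) holds with $2KBT\lesssim1$ in place of $B$.

Let $\mathcal V=[\ell]\times[K]$. For $i=(t,a)\in\mathcal V$ let $e_i$ be the affine function with $e_i(W)=\one\{Y_t=a\}$. Those with $a<K$ are the coordinates of $\rho$.

\begin{defn}
A \emph{relabeling} is a permutation of $\mathcal V$ that maps each set $\{t\}\times[K]$ onto a set of the same form. That is, it permutes the positions and renames the tags separately at each position.
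\end{defn}

\begin{prop}\label{prop:tags}
Assume (A1) and (A3). A polynomial time algorithm that does not use $p(Y)$ returns affine functions $(\tilde e_i)_{i\in\mathcal V}$ such that, with probability at least $1-\delta$, there is a relabeling $\pi$ for which every $\tilde e_i$ is an accurate estimate of $e_{\pi(i)}$.
\end{prop}
\begin{proof}
We use only the moments of $W$ up to order four, which Proposition~\ref{prop:affine} estimates accurately.

\emph{Step 1: the quadratic relations.} For symmetric $M$ let
\[
q_1(M)=\min_{a\text{ affine}}\E\big(W^\top MW-a(W)\big)^2.
\]
This quadratic form is a Schur complement of a moment matrix with respect to the well conditioned moment matrix of $(1,W)$, so it is estimated accurately. Put $S=A^\top MA$. Up to affine terms, $W^\top MW=Z^\top SZ$. If $S$ is block diagonal then $Z^\top SZ=\sum_jS_{jj}Z_j$, and $q_1(M)=0$.

In general, take coordinates $j=(t,a)$ and $k=(t',a')$ with $t\ne t'$, and fix all other tags. The mixed difference of $Z^\top SZ$ over $Y_t\in\{a,K\}$ and $Y_{t'}\in\{a',K\}$ is $2S_{jk}$, and that of an affine function is zero. The four squared residuals thus sum to at least $S_{jk}^2$, so $q_1(M)\ge S_{jk}^2/(KB)^2$. Hence the kernel of $q_1$ is
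\[
\mathcal Q=\{A^{-\top}SA^{-1}:S\text{ symmetric and block diagonal}\},
\]
and its nonzero eigenvalues are $\gtrsim1$. The dimension $\ell K(K-1)/2$ of $\mathcal Q$ is known. We obtain accurately the orthogonal projector $\Pi$ from the space of all $T\times T$ matrices onto $\mathcal Q$.

\emph{Step 2: the positions.} For a $T\times T$ matrix $C$, let $q_2(C)$ be the squared Hilbert--Schmidt norm of the linear map $M\mapsto(I-\Pi)(C\,\Pi(M))$. This form too is estimated accurately. Let $I_t$ be the coordinate projector onto block $t$, and put $J_t=A^{-\top}I_tA^\top$. Then $q_2$ vanishes on $\mathcal C=\operatorname{span}\{J_1,\dots,J_\ell\}$.

Conversely, write $C=A^{-\top}C'A^\top$. For symmetric block diagonal $S$ we have $CA^{-\top}SA^{-1}=A^{-\top}C'SA^{-1}$. Since all matrices in $\mathcal Q$ are symmetric,
\[
\|C'S-(C'S)^\top\|\lesssim q_2(C)^{1/2}\|S\|.
\]
Taking for $S$ the matrix unit $E_{kk}$ bounds $C'_{jk}$ for $j\ne k$. Taking $S=E_{jk}+E_{kj}$, with $j\ne k$ in one block, bounds $C'_{jj}-C'_{kk}$. So the distance from $C$ to $\mathcal C$ is $\lesssim q_2(C)^{1/2}$. The form $q_2$ therefore has the $\ell$-dimensional kernel $\mathcal C$ and nonzero eigenvalues $\gtrsim1$, and we obtain the projector onto $\mathcal C$ accurately.

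Project a fresh standard normal matrix onto $\mathcal C$. The result is $\sum_tc_tJ_t$, where $c$ is Gaussian and its covariance is the inverse Gram matrix of the $J_t$. That covariance has eigenvalues $\gtrsim1$. With probability at least $1-\delta/4$, the normal matrix has norm $\lesssim1$ and all gaps $|c_t-c_{t'}|$ are $\gtrsim1$. The matrix $\sum_tc_tJ_t$ is diagonalized by $A^{-\top}$ and has spectral projectors $J_t$. Sort the eigenvalues of its estimate by real part and group them in runs of $K-1$. The perturbation bound gives accurate real projectors $\hat J_t$, in an unknown order.

\emph{Step 3: the tags.} The range of $J_t$ consists of the vectors $v$ for which $v^\top W$ depends only on $Y_t$. Choose an orthonormal basis $\hat v_1,\dots,\hat v_{K-1}$ of the range of $\hat J_t$. Each $\hat v_k$ is an accurate estimate of $v_k=J_t\hat v_k$. The entries of $f=(1,v_1^\top W,\dots,v_{K-1}^\top W)$ form a basis of the functions of $Y_t$, and $\Sigma=\E[ff^\top]$ has eigenvalues $\gtrsim1$.

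Let $g=r^\top f$ for a fresh standard normal vector $r$. The indicator of $\{Y_t=a\}$ equals $u^\top f$ for some $u$ with $u^\top\Sigma u\le1$, so $|u|\lesssim1$. It follows that $|f(a)-f(a')|\gtrsim1$ for $a\ne a'$. With probability at least $1-\delta/4$, at all positions, $|r|\lesssim1$ and the $K$ values of $g$ are $\gtrsim1$ apart.

The symmetric matrix $\Sigma^{-1/2}\E[gff^\top]\Sigma^{-1/2}$ is estimated accurately. It represents multiplication by $g$ in the orthonormal basis $\Sigma^{-1/2}f$. Its spectral projectors are therefore multiplication by the indicators $\one\{Y_t=a\}$. Applying their estimates to the constant function gives these indicators accurately, as affine functions of $W$, in an unknown order.
\end{proof}

\subsection{Matching with $p(Y)$}
It remains to find the relabeling, and only here is $p(Y)$ used. Let $F_{ij}=\E[e_i(W)e_j(W)]$ for $i,j\in\mathcal V$. This is the table of pair frequencies $p(Y_t=a,Y_{t'}=a')$, with the single tag frequencies on its diagonal.
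\begin{enumerate}
\item[(A4)] For every relabeling $\sigma$ other than the identity, $\max_{i,j}|F_{\sigma(i)\sigma(j)}-F_{ij}|\ge1/B$.
\end{enumerate}
For $\ell=1$ this says that the class probabilities are at least $1/B$ apart. Some asymmetry is necessary, by Proposition~\ref{prop:id}.

\begin{defn}
An instance of \emph{rigid graph isomorphism} (RGI) of size $m$ is a pair of symmetric $m\times m$ matrices $U,U'$ whose entries, called colors, lie in $\{1,\dots,m^2\}$. It is promised that exactly one permutation $\pi$ satisfies $U'_{ij}=U_{\pi(i)\pi(j)}$ for all $i,j$. The task is to find $\pi$.
\end{defn}
No polynomial time algorithm for RGI is known. By the standard reductions to graph isomorphism and Babai's theorem \cite{babai}, it can be solved in time $\exp((\log m)^{O(1)})$.

\begin{prop}\label{prop:main}
Assume (A1), (A3) and (A4). Suppose we are given $n\ge\Gamma^{C_0}$ unlabeled examples and a symmetric table $F^0$ with $\max_{i,j}|F^0_{ij}-F_{ij}|\le1/(32B\ell^2K^2)$. There is an algorithm that runs in polynomial time, apart from solving one RGI instance of size $\ell K$, and with probability at least $1-\delta$ returns accurate estimates $\hat e_i$ of all $e_i$ and estimates $\hat P,\hat\Theta$ with
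\[
\|\hat P-P\|+\|\hat\Theta-\Theta\|\le\frac{(dB/\delta)^{C}}{\sqrt n},\qquad C=C(D).
\]
\end{prop}
\begin{proof}
Let $\tau=1/(4B\ell^2K^2)$, so that $F^0$ is within $\tau/8$ of $F$. Propositions~\ref{prop:affine} and~\ref{prop:tags} give a symmetric table $\hat F$ with $|\hat F_{ij}-F_{\pi(i)\pi(j)}|\le\tau/4$. Sort the entries of $F^0$ and cut the list at every gap larger than $\tau$. Each resulting group has diameter at most $\ell^2K^2\tau=1/(4B)$.

Let the color $U_{ij}$ record the group of $F^0_{ij}$, whether $i=j$, and whether $i$ and $j$ belong to the same position. Define $U'_{ij}$ in the same way, using the group nearest to $\hat F_{ij}$. Since $\hat F_{ij}$ is within $3\tau/8$ of $F^0_{\pi(i)\pi(j)}$, we have $U'_{ij}=U_{\pi(i)\pi(j)}$.

A permutation that preserves $U$ is a relabeling, and it changes each entry of $F$ by at most $1/(4B)+\tau/4<1/B$. By (A4) it is the identity. So $(U,U')$ is an RGI instance with solution $\pi$. Set $\hat e_{\pi(i)}=\tilde e_i$ and apply Proposition~\ref{prop:param}.
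\end{proof}

If the $\ell K$ single tag frequencies are at least $1/B$ apart, the RGI instance is solved by reading the diagonal. It is also easy for bigram language models, where those frequencies repeat at every position.

\begin{prop}\label{prop:bigram}
Let $Y$ be a stationary Markov chain of length $\ell\ge2$ with all transition probabilities at least $1/B$. Suppose that its $K$ stationary probabilities are at least $1/B$ apart, and that
\[
|p(Y_1=a,Y_2=a')-p(Y_1=a',Y_2=a)|\ge1/B\quad\text{for some }a,a'.
\]
Then (A3) and (A4) hold with $(KB)^2$ in place of $B$. Under (A1), the algorithm of Proposition~\ref{prop:main} with this larger bound runs entirely in polynomial time.
\end{prop}
\begin{proof}
Changing one tag changes at most two factors of $p(y)$, each of which lies in $[1/B,1]$. This gives (A3). Let $Q$ be the transition matrix and $\mu$ the stationary law. The pair table at lag $k\ge1$ is $F_k=\operatorname{diag}(\mu)Q^k$, and $F_{-k}=F_k^\top$.

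Let $d_k$ be the entrywise $\ell_1$ distance from $F_k$ to $\mu\mu^\top$. As $\mu\mu^\top$ is symmetric, $d_{-k}=d_k$ and $d_1\ge1/B$. The rows of $F_k-\mu\mu^\top$ sum to zero, and right multiplication by $Q$ contracts such rows by a factor $1-1/B$ or better. Hence $d_1-d_k\ge B^{-2}$ for $|k|\ge2$. The lag $k=-1$ is covered by the hypothesis. So for every nonzero lag $k\ne1$, some entry of $F_k$ differs from that of $F_1$ by at least $(KB)^{-2}$.

Thus the single frequencies identify the tags, and the pair tables identify which position immediately follows which. This proves (A4). In the proof of Proposition~\ref{prop:main}, equal entries of $F$ fall in the same group and entries $(KB)^{-2}$ apart fall in different groups. So the tags and the successor relation can be read from the colors, which solves the instance.
\end{proof}

\section{Application 1: Estimating the Risk of a Tagger}
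Suppose a tagger has been trained elsewhere and we want its risk on a domain with no labels. Consider a loss that adds over positions,
\begin{align}\label{eq:decomp}
L(y,x)=\sum_{t=1}^\ell\phi_{(t,y_t)}(x),\qquad|\phi_i(x)|+|\nabla\phi_i(x)|\le B(1+|x|)\ \text{ almost everywhere},
\end{align}
with each $\phi_i$ locally Lipschitz. For suitable $B$ this covers the per position hinge and logistic losses of any Lipschitz scores, linear or not.

\begin{prop}\label{prop:risk}
In the setting of Proposition~\ref{prop:main}, fix a loss \eqref{eq:decomp} independently of the sample. With probability at least $1-2\delta$,
\[
\hat R_n=\sum_{i\in\mathcal V}\Eh\big[\hat e_i(\hat{\mathcal W})\phi_i\big]
\]
is an accurate estimate of $\E L(Y,X)$.
\end{prop}
\begin{proof}
Identity \eqref{eq:W} holds for the $\phi_i$, so $\E L(Y,X)=\sum_i\E[e_i(\mathcal W)\phi_i]$. Each $e_i(\mathcal W)\phi_i$ is a linear combination of the functions $\partial_k\phi_i$ and $x^\alpha\phi_i$ with $|\alpha|<D$. Its coefficients are $\lesssim1$ and are estimated accurately. The functions have second moments $\lesssim1$, so by Chebyshev's inequality all their sample means are accurate with probability at least $1-\delta$.
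\end{proof}

Losses that do not add over positions can be handled statistically through the joint law.

\begin{prop}\label{prop:tv}
In the setting of Proposition~\ref{prop:main}, let $\hat p(x|z)$ be proportional to $\exp(\hat P(x)+x^\top\hat\Theta z)$ on the ball $|x|\le n^{1/(4D)}$ and zero outside it. With probability at least $1-\delta$, the law $p(z)\hat p(x|z)$ is within total variation distance $\lesssim n^{-1/4}$ of the true joint law.
\end{prop}
\begin{proof}
On the ball, the true and estimated exponents differ by at most some $\epsilon\lesssim n^{1/4}n^{-1/2}$, uniformly in $z$. The two conditional laws restricted to the ball and normalized thus have density ratio at least $e^{-2\epsilon}$, and distance at most $2\epsilon$. Restricting the true conditional laws costs, on average over $Z$, the probability that $X$ lies outside the ball. By Markov's inequality this is at most $B^Dn^{-1/4}$.
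\end{proof}

When all of $p(Y)$ is known, this estimates the risks of all predictors under all losses with values in $[0,1]$ simultaneously. Unlike Proposition~\ref{prop:risk}, it does not give an efficient way to evaluate the estimates.

\section{Application 2: Unsupervised Learning of Taggers}
For a chain CRF, $\Phi(x,y)$ lists the products of one of $1,x_1,\dots,x_d$ with an indicator $\one\{y_t=a\}$ or $\one\{y_t=a,y_{t+1}=a'\}$. We do not assume that this CRF is well specified. The labels enter its risk only through the vector $\bar\Phi=\E\Phi(X,Y)$.

\begin{alg}[Unsupervised CRF training]\label{alg:crf}
The input is an unlabeled sample and a table $F^0$ of pair frequencies.
\begin{enumerate}
\item Solve \eqref{eq:program} and estimate the moments \eqref{eq:moments}.
\item Recover the positions and tags as in Proposition~\ref{prop:tags}.
\item Match them with $F^0$ as in Proposition~\ref{prop:main}, and form the resulting estimate $\hat\Phi$ of $\bar\Phi$.
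\item Return a point $\hat\theta$ that minimizes, over $|\theta|\le B$ and to within $n^{-1/2}$,
\[
\hat R_n(\theta)=\Eh\log\sum_ye^{f_\theta(X,y)}-\langle\theta,\hat\Phi\rangle.
\]
\end{enumerate}
\end{alg}

\begin{prop}\label{prop:crf}
In the setting of Proposition~\ref{prop:main}, Algorithm~\ref{alg:crf} runs in polynomial time apart from one RGI instance. With probability at least $1-2\delta$, its risk under the loss \eqref{eq:crf} satisfies
\[
R(\hat\theta)\le\min_{|\theta|\le B}R(\theta)+\frac{(dB/\delta)^C}{\sqrt n},\qquad C=C(D).
\]
\end{prop}
\begin{proof}
The estimate $\hat\Phi$ is accurate by Proposition~\ref{prop:param}. The function $a_\theta(x)=\log\sum_ye^{f_\theta(x,y)}$ is constant in $x$ at $\theta=0$, and is Lipschitz in $\theta$ with constant $\lambda(x)=\max_y|\Phi(x,y)|\lesssim1+|x|$. The maximal inequality for Lipschitz parametric classes \cite[Example 19.7 and Corollary 19.35]{vdv} gives
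\[
\E\sup_{|\theta|\le B}|\Eh a_\theta-\E a_\theta|=O\Big(B\sqrt{\dim(\theta)\,\E\lambda(X)^2/n}\Big).
\]
By Markov's inequality, $\sup_{|\theta|\le B}|\hat R_n-R|\lesssim n^{-1/2}$ with the stated probability, and the bound follows. The function $\hat R_n$ is convex, and the forward--backward recursion computes its value and gradient. So the last step takes polynomial time.
\end{proof}

The same proof applies to general label sets under the hypotheses of Proposition~\ref{prop:spectral}, with features $z_j$ and $z_jx_i$. It then gives polynomial time training whenever $a_\theta$ and its gradient can be computed in polynomial time.

We can also train a structured SVM with Hamming cost and per position features. With $\tilde x=(1,x)$, its loss is
\begin{align}\label{eq:svm}
L_\theta(y,x)=\sum_t\Big(\max_a\big[\one\{a\ne y_t\}+\theta_{t,a}^\top\tilde x\big]-\theta_{t,y_t}^\top\tilde x\Big).
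\end{align}

\begin{prop}
Assume (A1), (A3) and (A4), let $F^0$ be as in Proposition~\ref{prop:main}, and let $\epsilon\in(0,1)$. With probability at least $1-2\delta$, the risk of \eqref{eq:svm} can be minimized over $|\theta|\le B$ to within $\epsilon$, using time and unlabeled examples polynomial in $\Gamma/\epsilon$ and one RGI instance.
\end{prop}
\begin{proof}
Replace each maximum by $\tau\log\sum_a\exp(\cdot/\tau)$ with $\tau=\epsilon/(4\ell\log K)$. The new risk is convex, is within $\epsilon/4$ of the old one, and has gradients of norm $\lesssim1$. Each $\theta$-derivative of the new loss has the form \eqref{eq:decomp}, with $2+2B/\tau$ in place of $B$. Compute $\hat e_i$ and $\hat{\mathcal W}$ once. The proof of Proposition~\ref{prop:risk}, with a fresh sample, then estimates the gradient at any given point to within $\epsilon/(8B)$. The cost is polynomial in $\Gamma/\epsilon$ and the inverse failure probability. After $J$ steps of projected gradient descent with these estimates, the average iterate has excess smoothed risk at most $\Gamma^C/\sqrt J+\epsilon/4$. Take $J$ polynomially large and allow failure probability $\delta/J$ per step.
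\end{proof}

\subsection{Graph Isomorphism Cannot Be Avoided}
With labels, the guarantee of Proposition~\ref{prop:crf} is achieved in polynomial time by minimizing the empirical risk. Without labels, the isomorphism step is inherent, even for Gaussian features.

\begin{prop}\label{prop:hard}
Fix $D\ge2$. The following statements are equivalent.
\begin{enumerate}
\item RGI has a randomized polynomial time algorithm.
\item There is a randomized algorithm that, given $F$ and unlabeled examples from any model satisfying (A1), (A3) and (A4), runs in time polynomial in $d$, $B$ and $1/\epsilon$, and with probability at least $2/3$ returns a chain CRF with $R(\hat\theta)\le\min_{|\theta|\le B}R(\theta)+\epsilon$.
\end{enumerate}
\end{prop}
\begin{proof}
Proposition~\ref{prop:crf} shows that the first statement implies the second. For the converse, let $(U,U')$ be an RGI instance of size $m\ge2$ with solution $\pi$. Take $\ell=d=m$ and tags $\pm1$. With $\epsilon_0=1/(2m^4)$, define
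\[
p_U(y)=2^{-m}\Big(1+\epsilon_0\sum_iU_{ii}y_i+\epsilon_0\sum_{i<j}U_{ij}y_iy_j\Big).
\]
The bracket lies in $[1/2,3/2]$. So $p_U$ satisfies (A3) with bound $3$ and can be sampled by rejection. Its moments are $\E Y_i=\epsilon_0U_{ii}\ge\epsilon_0$ and $\E Y_iY_j=\epsilon_0U_{ij}$ for $i\ne j$, and they determine $F$.

A relabeling that exchanges the tags at some position makes a positive mean negative. A nontrivial relabeling that only permutes positions changes an entry of $U$, because $\pi$ is unique. In both cases some moment changes by at least $\epsilon_0$, and hence some entry of $F$ by at least $\epsilon_0/4$. So (A4) holds with bound $8m^4$.

Draw $Y'\sim p_{U'}$ and set $X=\lambda Y'+\varepsilon$, where $\lambda=2m$ and $\varepsilon\sim\mathcal N(0,I)$ is independent. This requires no knowledge of $\pi$. The string $Y$ defined by $Y_{\pi(i)}=Y'_i$ has law $p_U$. With $Z=(Y+1)/2$, the pair $(X,Z)$ follows \eqref{eq:model} with
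\[
P(x)=-\tfrac12|x|^2-\lambda\sum_ix_i,\qquad\Theta_{ij}=2\lambda\,\one\{j=\pi(i)\}.
\]
All assumptions thus hold for a suitable $B\ge\lambda\sqrt{2m}$ that is polynomial in $m$.

The CRF with score $\lambda\sum_ix_iy_{\pi(i)}$ has weight norm $\lambda\sqrt{2m}$. Since $\log(1+u^2)\le u$ for $u\ge0$, its risk is
\[
\sum_i\E\log\big(1+e^{-2\lambda Y'_iX_i}\big)\le\sum_i\E e^{-\lambda Y'_iX_i}=me^{-\lambda^2/2}<0.001.
\]
Run the assumed algorithm with the table of $p_U$, these examples, and $\epsilon=0.05$. When it succeeds, its output has risk below $0.051$. Let $\hat Y(X)$ be the highest scoring string, which the Viterbi algorithm computes. Whenever $\hat Y\ne Y$ the loss is at least $\log2$, so $\Pr(\hat Y\ne Y)<0.1$.

Consequently $\Pr(\hat Y_j=Y'_i)>0.9$ if $j=\pi(i)$. Otherwise this probability is at most $(1+\epsilon_0m^2)/2+0.1<0.7$. We can simulate $(X,Y')$, so $O(\log m)$ further draws reveal $\pi$ with high probability. The answer can be verified, and the procedure repeated if it fails.
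\end{proof}

\subsection{Inaccurate Specification of $p(Y)$}
Algorithm~\ref{alg:crf} uses $p(Y)$ only to make a discrete choice. Errors of up to $1/(32B\ell^2K^2)$ in the pair frequencies therefore cause no bias, and the excess risk still tends to zero as $n$ grows. By Hoeffding's inequality, a table of that quality can be obtained from polynomially many tag strings that are not paired with any inputs.

\section{Related Work}
The problem, and the use of $p(Y)$ to name the classes, come from \cite{bdl}. The closest extension is that of Steinhardt and Liang \cite{steinhardt}. They estimate risks from three conditionally independent views, treat hidden Markov models, and name the classes with a seed model. Their assumption is nonparametric and is incomparable with \eqref{eq:model}, which requires no conditional independence. The observation that log-linear training needs labels only through a mean vector is used there and in \cite{quadrianto}.

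Training sequence classifiers against a language model was studied empirically in \cite{liu}. Nuhn and Ney \cite{nuhn} relate maximum likelihood decipherment under a bigram model to quadratic assignment. Our problem carries the promise that the model is correct, which leads to isomorphism instead. Unlinked regression \cite{balabdaoui} also works from the two marginals, but under a forward linear model, where symmetries of $X$ obstruct identification.

Mixtures of a fixed number of Gaussians, and of other families whose moments are polynomial in the parameters, are learnable in polynomial time \cite{belkin,moitra}. Mixtures of exponential families are studied in \cite{sood}. Polynomial guarantees for a single polynomial energy are given in \cite{pabbaraju,smedira}. For exponentially many components, Arora et al.\ \cite{arora} handle independent sources under unknown Gaussian noise. Jaffe et al.\ \cite{jaffe} handle dependent binary sources under spherical Gaussian noise by computing the eigenpairs of a tensor, of which there can be exponentially many. We know of no earlier polynomial time guarantee that allows both dependent labels and an unknown, dependent, non-Gaussian base density.

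Several of our tools are borrowed. When the model is known, \eqref{eq:W} is the empirical Bayes identity of Robbins and Tweedie, whose operator form is developed in \cite{raphan}. Fitting an annihilating differential operator to moments appears in one dimension in \cite{batenkov}. Proposition~\ref{prop:spectral} uses Cardoso's fourth moment matrix \cite{cardoso}. Proposition~\ref{prop:tags} combines the quadratic relations used for blind binary source separation \cite{vanderveen} with block diagonalization by a random commuting matrix \cite{maehara}. The new step is Propositions~\ref{prop:test} and~\ref{prop:affine}, which remove the unknown base density using moments whose order does not grow with the dimension or the number of classes.

\section{Discussion}
In model \eqref{eq:model} with bounded labels, symmetry of $p(Y)$ is the only obstruction to identifying risks from unlabeled data. For tagging under (A1), (A3) and (A4), polynomially many examples suffice, and rigid graph isomorphism is the only obstruction to training a chain CRF in polynomial time.

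The results have limits. The exponents depend on $D$ and are large, and we have not tested the algorithm on data. The model requires $T\le d$ and a nonlinear part of the energy that is common to all classes, so it does not contain the unequal variance case of \cite{bdl}. Condition (A3) excludes forbidden tag sequences, for which we have only Propositions~\ref{prop:affine} and~\ref{prop:spectral}. For regression we have an asymptotic rate but no efficient algorithm. It would be useful to know which continuous label laws admit polynomial bounds, and whether the linear tilt can be replaced by unknown nonlinear features.

\end{document}
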